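# Does the Long Tail Bound Survive? A Short Proof of a Sharp Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman's explanation of label memorization rests on one inequality: a learner pays an excess error of $\tau_\ell$ for every point that it observes $\ell$ times and does not fit. Assylbekov and Takhanov recently showed that this inequality is false as stated, so it has no proof at full strength. Their replacement uses coefficients that depend on the whole dataset, and they left open whether the original coefficients are approximately valid.

We give a short elementary proof that they are. For every frequency prior $\pi$, labeling prior, algorithm and dataset, Feldman's inequality holds after subtracting a slack term. The slack is the smallest possible on every dataset. At every sample size its expectation is at most $4\sigma$, where $\sigma\le\sqrt{\pi_{\max}}$ is the Euclidean distance from $\pi$ to the uniform list. This rate is optimal up to the constant. We also recover the bound asymptotically for the Zipf prior, and exactly for memorization-limited learners with independent uniform labels.

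## 1 Introduction

Modern classifiers fit nearly all of their training labels, even when those labels are random [ZBHRV17]. Feldman [Fel20] proposed a reason why such fitting can be necessary. Under a long-tailed distribution many subpopulations appear just once in the data. A learner cannot tell which of them will matter at test time, so ignoring any of them has a cost.

His main theorem [Fel20, Theorem 2.3] quantifies this cost. Each of $N$ points receives an independent weight from a list $\pi$, and the weights are normalized to give the data distribution. Let $\mathtt{errn}_Z(\mathcal A,\ell)$ count the points that occur $\ell$ times in a dataset $Z$ of size $n$ and that the algorithm $\mathcal A$ mislabels. The theorem asserts that

$$
\overline{\mathtt{err}}(\mathcal A\mid Z)\ \ge\ \mathtt{opt}(Z)+\sum_{\ell=1}^n\tau_\ell\cdot\mathtt{errn}_Z(\mathcal A,\ell),
\qquad
\tau_\ell:=\frac{\mathbb E[\alpha^{\ell+1}(1-\alpha)^{n-\ell}]}{\mathbb E[\alpha^{\ell}(1-\alpha)^{n-\ell}]},
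\tag{1}
$$

where $\alpha$ is the frequency of a fixed point. It also asserts the average of (1) over datasets.

Both assertions are false, as Assylbekov and Takhanov [AT26] discovered. Section 3 gives a counterexample that can be checked by hand. The original proof identifies $\tau_\ell$ with the expected frequency of a point given the whole dataset [Fel20, Lemma 2.1]. In fact $\tau_\ell$ is the expected frequency given only that point's own count. The other counts matter because they carry information about the normalizing constant.

### 1.1 Our contribution

We do not prove (1) as printed, since that is impossible. We prove it with the smallest correction that makes it true, keeping its model, its coefficients and its quantifiers. Let

$$
\sigma^2:=\sum_{j=1}^N\Big(\pi_j-\frac1N\Big)^2\ \le\ \pi_{\max}:=\max_j\pi_j .
$$

Theorem 2.3 shows that (1) holds after subtracting a slack $\Delta(Z)$ that depends on neither the algorithm nor the labels, and that

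$$
\mathbb E[\Delta(S)]\le4\sigma
$$

for a random dataset $S$. Thus the averaged form of (1) is correct to within $4\sqrt{\pi_{\max}}$, for all multiplicities together and uniformly in $n$ and $N$.

The result is sharp in two senses. First, $\Delta(Z)=0$ on every dataset on which (1) holds for all algorithms, so there we obtain (1) itself. Second, $4\sigma$ cannot be replaced by $o(\sigma)$ (Theorem 3.2).

We derive two consequences. For the Zipf prior with $N=n$, an algorithm that mislabels a constant fraction of the singletons pays Feldman's penalty for them up to a factor $1-o(1)$ (Corollary 2.5). For memorization-limited algorithms and independent uniform labels, his lower bound on the excess error holds with no loss (Corollary 2.6).

#### 1.1.1 Overview

The proof has two steps. The first is known [AT26]: correcting a hypothesis at an observed point lowers its error by the frequency of that point.

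The second step is new and replaces the false lemma. Given the weights and the count of a point $x$, the law of the dataset does not involve the weight of $x$. We therefore keep that weight and redraw all the others. This makes the term to be bounded vanish in expectation, and one application of Cauchy–Schwarz bounds the effect of redrawing. Roughly, a count locates its frequency to within $1/\sqrt{nN}$, while redrawing moves the law of the count by $\sigma\sqrt{n/N}$ in Hellinger distance. The product is $\sigma/N$ per point, and $n$ cancels.

We never compute the posterior or the optimal algorithm, and the proof uses only the mean and variance of the normalizing constant.

### 1.2 Related work

The closest work is [AT26]. Besides refuting (1), it shows that no universal constant factor repairs it. It proves the inequality with full posterior means in place of $\tau_\ell$ and determines when the two sets of coefficients agree. Identities (2) and (4) below appear there, as does the device of a learner that errs exactly where $\tau_\ell$ is too large. We claim no simplification of these steps. That work leaves additive bounds and the Zipf conclusions open, and we know of no earlier valid proof of an inequality of the form (1) with Feldman's coefficients for general priors.

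The formula for $\tau_\ell$ goes back to Good [Goo53]. The requirement that a posterior mean depend only on a point's own count is Johnson's sufficientness postulate, which leads to Dirichlet priors [Zab82].

Rules that use one count have been compared with rules that use all counts in compound decision theory [GR09] and in distribution estimation [HNSW25]. The prior in those works is a random permutation of a fixed list. Hellinger distance is also used to compare posterior means in empirical Bayes theory [JPW22]. Our two devices are classical: redrawing independent coordinates [ES81], and bounding a difference of means by second moments and Hellinger distance [IH81]. No theorem from these works is used.

## 2 The Cost of Not Fitting under Normalized Weights

In this section we recall the model, state and prove the repaired bound, and then apply it to long tails and to limited memorization.

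### 2.1 Preliminaries

We write $t_+=\max\{t,0\}$, and $\|\cdot\|$ for the Euclidean norm. The binomial probabilities are

$$
b_\ell(a):=\binom n\ell a^\ell(1-a)^{n-\ell},\qquad 0\le \ell\le n.
$$

For a dataset $Z$, let $L_x(Z)$ be the number of occurrences of the point $x$. Let $X_Z$ be the set of points that occur in $Z$, and $X_{Z\#\ell}$ the set of points that occur exactly $\ell$ times. Points of $X_{Z\#1}$ are *singletons*. We consider only datasets of positive probability.

### 2.2 Problem setup

The model is that of [Fel20]. The domain $X$ has $N\ge2$ points, and $Y$ is a finite set of at least two labels. The frequency prior $\pi=(\pi_1,\dots,\pi_N)$ is a list of positive numbers with sum $1$. Each $x\in X$ independently receives a weight $p_x$ equal to a uniformly chosen entry of $\pi$. Put

$$
T:=\sum_{x\in X}p_x,\qquad D(x):=p_x/T .
$$

Then $\mathbb E[T]=1$ and $\mathrm{Var}[T]=\sigma^2$. Independently of the weights, a labeling $f\colon X\to Y$ is drawn from an arbitrary prior $\mathcal F$. The dataset $S$ consists of $n$ independent draws from $D$, labeled by $f$.

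A possibly randomized algorithm $\mathcal A$ maps $S$ to a hypothesis $h\colon X\to Y$, whose error is $\sum_xD(x)\mathbf 1(h(x)\ne f(x))$. Let $\overline{\mathtt{err}}(\mathcal A)$ be the expected error, and $\overline{\mathtt{err}}(\mathcal A\mid Z)$ the expected error given $S=Z$. Their minima over all algorithms are $\mathtt{opt}$ and $\mathtt{opt}(Z)$. An algorithm can choose its output separately on each dataset, so $\mathtt{opt}=\mathbb E[\mathtt{opt}(S)]$.

Given the weights, $L_x(S)$ is binomial with parameters $n$ and $\alpha=D(x)$. Hence the coefficient in (1) is

$$
\tau_\ell=\frac{\mathbb E[\alpha\, b_\ell(\alpha)]}{\mathbb E[b_\ell(\alpha)]}=\mathbb E[D(x)\mid L_x(S)=\ell],\qquad 0\le\ell\le n.
\tag{2}
$$

If we condition instead on a whole dataset $Z$ with points $x_1,\dots,x_n$, the probability of the labels cancels in Bayes' rule, and we get

$$
q_x(Z):=\mathbb E[D(x)\mid S=Z]=\frac{\mathbb E[D(x)\prod_iD(x_i)]}{\mathbb E[\prod_iD(x_i)]}.
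$$

The *slack* is the total amount by which the first of these means exceeds the second on observed points:

$$
\Delta_\ell(Z):=\sum_{x\in X_{Z\#\ell}}\big(\tau_\ell-q_x(Z)\big)_+,\qquad \Delta(Z):=\sum_{\ell=1}^n\Delta_\ell(Z).
$$

The property of the model that we need is the following. It is proved in Section 2.4.

**Lemma 2.1.** *For every frequency prior $\pi$ and every $n$, we have $\mathbb E[\Delta(S)]\le4\sigma$.*

### 2.3 The repaired bound

**Definition 2.2.** For $x\in X_Z$, let $e_x(Z)$ be the probability over $h\sim\mathcal A(Z)$ that $h(x)$ differs from the label of $x$ in $Z$. Set $\mathtt{errn}_Z(\mathcal A,\ell):=\sum_{x\in X_{Z\#\ell}}e_x(Z)$.

**Theorem 2.3.** *For every frequency prior $\pi$, labeling prior $\mathcal F$, algorithm $\mathcal A$ and dataset $Z$,*

$$
\overline{\mathtt{err}}(\mathcal A\mid Z)\ \ge\ \mathtt{opt}(Z)+\sum_{\ell=1}^n\tau_\ell\cdot\mathtt{errn}_Z(\mathcal A,\ell)-\Delta(Z),
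\tag{3}
$$

*and some algorithm attains equality on every $Z$. Moreover, every $\mathcal A$ satisfies*

$$
\overline{\mathtt{err}}(\mathcal A)\ \ge\ \mathtt{opt}+\mathbb E\Big[\sum_{\ell=1}^n\tau_\ell\cdot\mathtt{errn}_S(\mathcal A,\ell)\Big]-4\sigma .
$$

*Proof.* Let $\mathcal A'$ run $\mathcal A$ and then reset the prediction at every observed point to its observed label. For any $(D,f)$ consistent with $Z$, this lowers the expected error by exactly $\sum_{x\in X_Z}D(x)e_x(Z)$. Therefore

$$
\overline{\mathtt{err}}(\mathcal A\mid Z)=\overline{\mathtt{err}}(\mathcal A'\mid Z)+\sum_{x\in X_Z}q_x(Z)\,e_x(Z).
\tag{4}
$$

The first term is at least $\mathtt{opt}(Z)$. Since $0\le e_x\le1$, we also have $q_xe_x\ge\tau_\ell e_x-(\tau_\ell-q_x)_+$ for $x\in X_{Z\#\ell}$. This proves (3), and averaging with Lemma 2.1 proves the last claim.

By (4), an optimal algorithm fits the data. Alter it to give a wrong label at exactly those $x\in X_Z$ with $q_x<\tau_{L_x}$. For the altered algorithm, both inequalities above are equalities. ∎

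### 2.4 Bounding the slack

*Proof of Lemma 2.1.* If $N=2$, the formulas for $q_x$ and $\tau_{L_x}$ coincide, so $\Delta=0$. If $N\ge3$ and $\pi_{\max}>2/3$, then $\sigma>1/3$, while $\mathbb E[\Delta]\le\sum_x\mathbb E[\tau_{L_x}]=1$ by (2). So assume that $\pi_{\max}\le2/3$.

**Redrawing the other weights.** Fix $x$, and write $\alpha=D(x)$ and $L=L_x(S)$. Let $\alpha'$ be the frequency of $x$ obtained by keeping $p_x$ and drawing all other weights afresh. For $0\le \ell\le n$ put

$$
s_\ell:=\sqrt{b_\ell(\alpha)},\qquad u_\ell:=(\tau_\ell-\alpha)\,s_\ell,
$$

and define $s'_\ell,u'_\ell$ in the same way from $\alpha'$. Then $s$ and $s'$ are unit vectors, and (2) says that $\mathbb E[u_\ell s_\ell]=\mathbb E[u'_\ell s'_\ell]=0$.

Fix $\ell\ge1$, and let $\varphi$ be the probability that $q_x(S)<\tau_\ell$, given all the weights and the event $L=\ell$. Under this conditioning, $x$ occupies a uniformly random set of $\ell$ positions. The other positions hold independent points $z\ne x$, drawn with probabilities proportional to $p_z$, and $f$ is independent of them. So $\varphi$ is a function of $(p_z)_{z\ne x}$ alone. In particular, $\varphi$ is independent of $\alpha'$.

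Since $q_x(S)=\mathbb E[\alpha\mid S]$, the contribution of $x$ to $\mathbb E[\Delta_\ell]$ is

$$
\begin{aligned}
\mathbb E\big[(\tau_\ell-\alpha)\,\mathbf 1(L=\ell,\ q_x<\tau_\ell)\big]
&=\mathbb E[\varphi\,u_\ell s_\ell]\\
&=\mathbb E\big[(\varphi-\tfrac12)(u_\ell s_\ell-u'_\ell s'_\ell)\big]
\ \le\ \tfrac12\,\mathbb E\,|u_\ell s_\ell-u'_\ell s'_\ell| .
\end{aligned}
$$

The second equality holds because the three added terms have mean zero. Next we use

$$
u_\ell s_\ell-u'_\ell s'_\ell=(u_\ell+u'_\ell)(s_\ell-s'_\ell)+(\alpha'-\alpha)\,s_\ell s'_\ell
$$

and $|\alpha'-\alpha|\le|\alpha-p_x|+|\alpha'-p_x|$. Exchanging $\alpha$ and $\alpha'$ preserves the joint law of $(p_x,\alpha,\alpha')$, and this law is the same for every $x$. Hence

$$
\mathbb E[\Delta_\ell]\ \le\ N\,\mathbb E\big[|u_\ell|\,|s_\ell-s'_\ell|\big]+N\,\mathbb E\big[|\alpha-p_x|\,s_\ell s'_\ell\big].
\tag{5}
$$

Summing over $\ell$ and applying Cauchy–Schwarz gives

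$$
\mathbb E[\Delta]\ \le\ N\sqrt{\mathbb E\|u\|^2\cdot\mathbb E\|s-s'\|^2}+N\,\mathbb E|\alpha-p_x| .
\tag{6}
$$

**Three moments.** By symmetry among the points, $\mathbb E[\alpha\,g(T)]=\mathbb E[g(T)]/N$ for every function $g$. Since $\alpha-p_x=\alpha(1-T)$, this gives

$$
\mathbb E|\alpha-p_x|=\frac{\mathbb E|1-T|}{N}\le\frac\sigma N .
\tag{7}
$$

By (2), $\tau_L$ is the best mean-square predictor of $\alpha$ from $L$. Comparing it with $L/n$ gives

$$
\mathbb E\|u\|^2=\mathbb E\big[(\tau_L-\alpha)^2\big]\le\mathbb E\big[(L/n-\alpha)^2\big]=\frac{\mathbb E[\alpha(1-\alpha)]}n\le\frac1{nN}.
\tag{8}
$$

Finally, let $r_\ell:=\sqrt{b_\ell(p_x)}$. By the binomial theorem, $\langle s,r\rangle=\rho^n$, where $\rho=\sqrt{\alpha p_x}+\sqrt{(1-\alpha)(1-p_x)}$. Using $1-\rho^n\le n(1-\rho)$ and $p_x\le2/3$, we get

$$
\begin{aligned}
\|s-r\|^2\le2n(1-\rho)
&=n\Big[\big(\sqrt\alpha-\sqrt{p_x}\big)^2+\big(\sqrt{1-\alpha}-\sqrt{1-p_x}\big)^2\Big]\\
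&\le n(\alpha-p_x)^2\Big(\frac1\alpha+\frac1{1-p_x}\Big)\ \le\ 4n\,\alpha(1-T)^2 .
\end{aligned}
$$

Given $p_x$, the vector $r$ is constant and $s,s'$ are independent and identically distributed. Therefore

$$
\mathbb E\|s-s'\|^2\le2\,\mathbb E\|s-r\|^2\le\frac{8n\sigma^2}N .
\tag{9}
$$

Substituting (7), (8) and (9) into (6) yields $\mathbb E[\Delta]\le(\sqrt8+1)\sigma\le4\sigma$. ∎

This completes the proof of the main result. The rest of the paper concerns its consequences and its sharpness.

### 2.5 Singletons and long tails

The expected total frequency of the points seen $\ell$ times is

$$
\mu_\ell:=N\,\mathbb E[\alpha\,b_\ell(\alpha)]=\tau_\ell\cdot\mathbb E|X_{S\#\ell}| .
$$

When $\mu_1$ is small, an error of $4\sigma$ can exceed the whole singleton penalty. Keeping only the term $\ell=1$ in the proof gives a finer bound.

**Lemma 2.4.** *If $n\ge2$ and $\pi_{\max}\le2/3$, then every algorithm satisfies*

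$$
\overline{\mathtt{err}}(\mathcal A)\ \ge\ \mathtt{opt}+\tau_1\cdot\mathbb E[\mathtt{errn}_S(\mathcal A,1)]-\sigma\big(\sqrt{\mu_1}+6\sqrt{\mu_2}\big).
$$

*Proof.* Keep only the singletons in (4). It then suffices to bound $\mathbb E[\Delta_1]$, for which we use (5). Since $\tau_1$ minimizes $t\mapsto\mathbb E[(t-\alpha)^2b_1(\alpha)]$,

$$
\mathbb E[u_1^2]\le\mathbb E[\alpha^2b_1(\alpha)]\le\frac2{n-1}\,\mathbb E[\alpha\,b_2(\alpha)]\le\frac{4\mu_2}{nN}.
$$

By (9) and Cauchy–Schwarz, the first term of (5) is at most $\sigma\sqrt{32\mu_2}$. Since $s_1'\le1$, the second term is at most

$$
N\,\mathbb E\big[\alpha|1-T|\,s_1\big]\le N\sqrt{\mathbb E[\alpha(1-T)^2]\cdot\mathbb E[\alpha\,b_1(\alpha)]}=\sigma\sqrt{\mu_1}.\qquad∎
$$

We apply this to the running example of [Fel20].

**Corollary 2.5.** *Let $N=n\to\infty$, and let $\pi_j=1/(jH)$ with $H=\sum_{j\le n}1/j$. Then $\mu_1=\Theta(1/\ln n)$ and, uniformly in $\mathcal F$ and $\mathcal A$,*

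$$
\overline{\mathtt{err}}(\mathcal A)\ \ge\ \mathtt{opt}+\tau_1\cdot\mathbb E[\mathtt{errn}_S(\mathcal A,1)]-O\big((\ln n)^{-3/2}\big).
$$

*In particular, if $\mathbb E[\mathtt{errn}_S(\mathcal A,1)]\ge c\,\mathbb E|X_{S\#1}|$ for a constant $c>0$, then the excess error is at least $(1-o(1))\,\tau_1\cdot\mathbb E[\mathtt{errn}_S(\mathcal A,1)]$.*

*Proof.* Here $\sigma^2\le2/H^2$. By Lemma 2.4, it suffices to show that $\mu_\ell=\Theta(1/H)$ for $\ell\in\{1,2\}$.

Let $\psi(a):=na\,b_\ell(a)$, which is within constant factors of $(na)^{\ell+1}(1-a)^{n-\ell}$. For $n\ge4$ we have $\psi(a)=O(\min\{1,(na)^2\})$ on $[0,1]$, and $\psi(a)=\Omega(1)$ when $na\in[1/6,2]$. The sum $R:=T-p_x$ is independent of $p_x$, so

$$
\mu_\ell=\frac1n\,\mathbb E\sum_{j=1}^n\psi(a_j),\qquad a_j:=\frac1{1+jHR}.
$$

Since $R$ has mean $1-1/n$ and variance at most $\sigma^2$, Chebyshev's inequality gives $\Pr[R\notin[1/2,2]]=O(H^{-2})$. This event therefore contributes $O(H^{-2})$ to $\mu_\ell$.

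Otherwise $na_j\in[J/(3j),\,2J/j]$, where $J:=n/H$. The sum over $j$ is then $O\big(\sum_j\min\{1,J^2/j^2\}\big)=O(J)$, and the terms with $J\le j\le2J$ contribute $\Omega(J)$. Hence $\mu_\ell=\Theta(J/n)=\Theta(1/H)$. ∎

### 2.6 Limited memorization

To exploit the slack, an algorithm must concentrate its mistakes on selected datasets. A limit on memorization forces mistakes whichever points are sampled, so no slack arises.

Following [Fel20], call $\mathcal A$ *$\gamma$-memorization limited* if deleting any example $(x_i,y_i)$ from any dataset lowers $\Pr[h(x_i)=y_i]$ by at most $\gamma$. The next statement is his bound in the setting of [Fel20, Section 4.4].

**Corollary 2.6.** *If the labels $f(x)$ are independent and uniform on $Y$, and $\mathcal A$ is $\gamma$-memorization limited, then*

$$
\overline{\mathtt{err}}(\mathcal A)\ \ge\ \mathtt{opt}+\Big(1-\frac1{|Y|}-\gamma\Big)\,\tau_1\cdot\mathbb E|X_{S\#1}| .
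$$

*Proof.* Condition on the sampled points, which determine every $q_x$. The label of a singleton $x$ is uniform and independent of the other examples. So the conditional mean of $e_x(S)$ is at least $1-1/|Y|-\gamma$. Now average (4), and note that $\mathbb E\sum_{x\in X_{S\#1}}q_x(S)=\tau_1\cdot\mathbb E|X_{S\#1}|$ by (2). ∎

## 3 The Slack Is Necessary

We first verify that (1) is false. The example is a variant of the one in [AT26], chosen so that no posterior needs to be computed.

**Example 3.1.** Let $N=n=3$ and $\pi=(2/5,2/5,1/5)$. Then $\alpha$ takes the values $\frac15,\frac14,\frac13,\frac25,\frac12$ with probabilities $\frac4{27},\frac4{27},\frac9{27},\frac8{27},\frac2{27}$. Hence

$$
27\,\mathbb E\big[\alpha(1-\alpha)^2(3\alpha-1)\big]=-\frac{128}{625}-\frac9{64}+0+\frac{144}{625}+\frac18=\frac{16}{625}-\frac1{64}>0,
$$

which means that $\tau_1>1/3$. Suppose that $Z$ contains all three points and that $\mathcal A$ mislabels all of them. Then (1) asserts an error of at least $3\tau_1>1$. If $\mathcal A$ behaves in this way on all such datasets and is optimal on the others, it also violates the averaged form of (1).

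The failure persists on large domains, and Lemma 2.1 has the right order in the worst case.

**Theorem 3.2.** *There are frequency priors with arbitrarily small $\sigma>0$ for which, at $n=N$, we have $\mathbb E[\Delta(S)]\ge\sigma/200$.*

Since equality is attained in (3), the term $4\sigma$ in Theorem 2.3 can be improved by at most a constant factor. The proof, in Appendix A, uses a prior for which the frequent points reveal the normalizing constant.

## 4 Discussion

Feldman's coefficients do not give the exact price of a mistake on every dataset. However, the most that an algorithm can gain on average from the discrepancy is of the order of the standard deviation of the normalizing constant. When no entry of the prior is large, his account of memorization therefore stands with its original coefficients.

Our bounds do not certify his numerical example for arbitrary algorithms. For the Zipf prior with $N=n=50{,}000$ we have $\sigma\approx0.11$, and our error terms exceed the singleton penalty. Corollary 2.6 has no error term and does apply at that size. We have not treated the extensions in [Fel20] to label noise and mixtures.

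## A Proof of Theorem 3.2

Fix $k\ge1$ and let $n=N\to\infty$. Let $\pi$ have $k$ entries equal to $1/(2k)$ and $N-k$ entries equal to $1/(2(N-k))$. Then $\sigma\to1/(2\sqrt k)$. Call a point *heavy* if its weight is $1/(2k)$, and *light* otherwise. The number $K$ of heavy points converges in total variation to a Poisson variable $K_\infty$ of mean $k$. Put $\lambda_j:=k/(k+j)$ and $\lambda:=\lambda_{K_\infty}$.

**The limit of $\tau_1$.** Given $K=j$, we have $T\to(k+j)/(2k)$. So each heavy frequency tends to $1/(k+j)$, and each light frequency is $(\lambda_j+o(1))/n$. Let

$$
U:=|X_{S\#1}|/n,\qquad M:=\sum_{x\in X_{S\#1}}D(x).
$$

Then $\mathbb E[U\mid K=j]\to\lambda_je^{-\lambda_j}$ and $\mathbb E[M\mid K=j]\to\lambda_j^2e^{-\lambda_j}$. Both $U$ and $M$ lie in $[0,1]$, so these limits can be averaged over $j$. Thus

$$
n\tau_1=\frac{\mathbb E[M]}{\mathbb E[U]}\ \longrightarrow\ t:=\frac{\mathbb E[\lambda^2e^{-\lambda}]}{\mathbb E[\lambda e^{-\lambda}]}.
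$$

**The dataset reveals $K$.** Let $\hat K$ count the points seen at least $m:=\lceil\sqrt n\rceil$ times. Given $K=j$, all heavy points are counted with probability tending to $1$. For large $n$ each light frequency is at most $2/n$, so the probability that some light point is counted is at most $n\binom nm(2/n)^m\le n2^m/m!\to0$. Hence $\Pr[\hat K\ne K]\to0$.

The event $\lambda_{\hat K}<t$ is determined by $S$, and therefore

$$
\mathbb E[\Delta(S)]\ \ge\ \mathbb E\Big[\mathbf 1(\lambda_{\hat K}<t)\sum_{x\in X_{S\#1}}\big(\tau_1-q_x(S)\big)\Big]=\mathbb E\big[\mathbf 1(\lambda_{\hat K}<t)\,(n\tau_1U-M)\big].
$$

The last integrand is uniformly bounded, so replacing $\hat K$ by $K$ changes the expectation by $o(1)$. It follows that

$$
\liminf_{n\to\infty}\mathbb E[\Delta(S)]\ \ge\ \mathbb E\big[\lambda e^{-\lambda}(t-\lambda)_+\big]=\tfrac12\,\mathbb E\big[\lambda e^{-\lambda}\,|t-\lambda|\big],
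\tag{10}
$$

where the equality uses $\mathbb E[\lambda e^{-\lambda}(t-\lambda)]=0$.

**The size of the gap.** Now take $k$ large. By the central limit theorem, each of the events

$$
K_\infty-k\in[-2\sqrt k,-\sqrt k]\qquad\text{and}\qquad K_\infty-k\in[\sqrt k,2\sqrt k]
$$

has probability at least $1/10$. On both events $\lambda$ is close to $1/2$, so $\lambda e^{-\lambda}\ge1/4$. The ranges of $\lambda$ on the two events are separated by at least

$$
\frac k{2k-\sqrt k}-\frac k{2k+\sqrt k}\ \ge\ \frac1{2\sqrt k}.
$$

So $|t-\lambda|\ge1/(4\sqrt k)$ throughout one of the two events, and the right side of (10) is at least $1/(320\sqrt k)$. Since $\sigma\to1/(2\sqrt k)$, we obtain $\mathbb E[\Delta(S)]\ge\sigma/200$ for every large $k$ and all sufficiently large $N$. ∎
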